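# CONVEX MINIMIZATION AND ONE ROTATION: A CRITERION FOR NESTED EXTRAGRADIENT-LIKE SCHEMES WITH SMALL STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all constant-coefficient schemes built from affine combinations and forward–backward steps, with any finite nesting and memory, for solvable mixed variational inequalities whose operator is monotone and $L$-Lipschitz on a whole Hilbert space. Suppose that the scheme is zero-stable and that its proximal steps have nonnegative net weights, not all zero. We prove that the distances between successive points decay with an exponent above $1/4$, on all such problems and for all small steps $\gamma$, if and only if two tests are passed: these distances tend to zero in convex minimization, and a slow planar rotation is damped to second order. The first test involves no rate, yet the two together give a last-iterate residual $O(n^{-1/2+M\gamma L})$. A further sign condition gives weak convergence and the sharp order $n^{-1/2}$. Without that condition, a viscosity term with weights $a/n$, $a$ large, gives strong convergence and residual $O(1/n)$. The step threshold depends only on the scheme but is not explicit.

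*Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K15.

*Key words and phrases.* Variational inequality, extragradient-like method, $S$-mapping, cyclic monotonicity, last-iterate rate, viscosity approximation.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $A:H\to H$ is monotone and $L$-Lipschitz. The mixed variational inequality asks for $x\in H$ such that
$$\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\qquad\forall\,y\in H.\tag{1.1}$$
We write $\Omega$ for its solution set and put $J_t=(I+t\partial\varphi)^{-1}$, $J_0=I$. Three special cases will matter.

If $\varphi$ is the indicator of a closed convex set $C$, then $J_t=P_C$ for $t>0$, and $\Omega$ is the classical solution set $VI(C,A)$.

If $A=0$, then (1.1) is the minimization of $\varphi$.

If $H=\mathbb C$, $\varphi=0$ and $Ax=\mathrm iLx$, we obtain the planar rotation, on which the plain gradient iteration diverges.

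Korpelevich [11] overcame this divergence with a predictor step, and Ceng and Yao [5] averaged the predictor with the current point. Kangtunyakarn and Suantai [10] introduced the $S$-mapping $S=U_N$ of mappings $T_1,\dots,T_N$, a nest of convex combinations
$$U_0=I,\qquad U_l=\alpha^l_1T_lU_{l-1}+\alpha^l_2U_{l-1}+\alpha^l_3I.\tag{1.2}$$
Wang and Gu [21] combined these devices with a viscosity term and an equilibrium constraint. Without that constraint their scheme reads
$$\begin{cases}y_n=(1-\xi_n)x_n+\xi_nP_C(x_n-\gamma_nAx_n),\\ x_{n+1}=\alpha_n\varrho f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nB)S_nP_C(x_n-\gamma_nAy_n),\end{cases}\tag{1.3}$$
where $f$ is a contraction, $B$ is strongly positive, and the $S_n$ are $S$-mappings of nonexpansive $T_l$.

**Theorem 1.1** ([21, Corollary 3.4], abridged). *Suppose that $VI(C,A)$ contains a common fixed point of the $T_l$, that $\sum\gamma_n<\infty$, and that the other control conditions of [21] hold. Then (1.3) converges strongly to the common solution selected by $B-\varrho f$ exactly when $\{Ax_n\}$ is bounded and $\liminf_n\langle Ax_n,y-x_n\rangle\ge0$ for every $y\in C$.*

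This condition concerns the unknown orbit, so it cannot say beforehand whether a scheme works. That question has mostly been answered one family at a time, as for the methods of Popov [17], Malitsky [13, 14] and Malitsky and Tam [15]. The exact parameter range of the golden ratio algorithm was found only recently, by Soe, Tam and Vetrivel [19]. Last-iterate residuals $O(n^{-1/2})$ are known for the extragradient and Popov methods [4, 8], and a generalized extragradient family is analyzed in [20]. Anchoring improves the order to $1/n$ [23]; Chen [6] obtains this for the unconstrained extragradient and Popov methods by regularizing the operator.

This leaves two questions. (I) Is there a necessary and sufficient condition on the scheme itself that covers arbitrary memory and arbitrary nesting of projections, as in (1.2)? (II) Does it also give strong convergence of the viscosity version, with a constant step and no assumption on the orbit?

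Theorems 3.1 and 3.2 answer these questions for constant coefficients and small steps, under conditions (H1) and (H2) below. The property characterized is decay with an exponent above $1/4$, and it is decided by the last two special cases of (1.1). When only convex combinations are used, the rotation alone decides it.

Multiplier methods [12, 24] deduce convergence from a certificate that has to be found for each scheme. Here no certificate is assumed. We show that if the basic estimate fails, a limit of counterexamples is a nonconvergent orbit of the same scheme for a convex minimization problem. The convex function comes from Rockafellar's construction [18]; convex interpolation was used to build cycles of first-order methods in [9].

## 2. Preliminaries

Standard facts on monotone operators and Opial's lemma can be found in [2].

Fix integers $d,m\ge1$ and numbers $h_1,\dots,h_d\ge0$ such that $\mathcal I=\{i:h_i>0\}$ is nonempty. Fix real numbers $\pi^i_{jk},b^i_{jk}$ ($1\le i,j\le d$, $0\le k\le m$) that vanish when $k=0$ and $j\ge i$, and satisfy $\sum_{j,k}\pi^i_{jk}=\sum_{j,k}b^i_{jk}=1$. The *scheme* with step $\gamma>0$ is
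$$x^i_n=J_{h_i\gamma}\Big(\sum_{j,k}\pi^i_{jk}x^j_{n-k}-h_i\gamma\sum_{j,k}b^i_{jk}Ax^j_{n-k}\Big),\qquad i=1,\dots,d,\quad n\ge1.\tag{2.1}$$
Lines with $i\notin\mathcal I$ are affine combinations. The state is $X_n=(x^j_{n-k})_{j,\,0\le k<m}\in H^{dm}$, and $X_0$ is arbitrary. Put
$$\operatorname{osc}_n=\max_{i,j}\|x^i_n-x^j_{n-1}\|,\qquad\operatorname{res}(x)=\operatorname{dist}(0,Ax+\partial\varphi(x)).$$

There are $\nu^i_n\in\partial\varphi(x^i_n)$, $i\in\mathcal I$, such that, with $r^i_n=\gamma(\nu^i_n+\sum_{j,k} b^i_{jk}Ax^j_{n-k})$,
$$x^i_n=\sum_{j,k}\pi^i_{jk}x^j_{n-k}-h_ir^i_n.\tag{2.2}$$
Write this linear recursion as $X_n=\mathbf TX_{n-1}-\mathbf Er_n$, with real matrices and $\mathbf T\mathbf 1=\mathbf 1$. Our first assumption is a strict form of Dahlquist's zero-stability [7].

**(H1)** The eigenvalue $1$ of $\mathbf T$ is algebraically simple, and all others lie in the open unit disc.

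Let $p$ be the row vector with $p\mathbf T=p$ and $p\mathbf 1=1$. Put $z_n=pX_n$, $(w_i)_{i\in\mathcal I}=p\mathbf E$ and $c=\sum w_i$. With $\Delta y_n=y_n-y_{n-1}$,
$$v_n:=\Delta z_n=-\sum_{i\in\mathcal I}w_ir^i_n.\tag{2.3}$$

**(H2)** All the net weights $w_i$ are nonnegative, and $c>0$.

The system $(I-\mathbf T)Y=\mathbf E\mathbf 1/c-\mathbf 1$, $pY=0$ has a unique solution. Hence there are unique numbers $t_j$ such that $x^j_n=n+t_j$ solves (2.2) with $r^i_n=-1/c$ and $z_n=n$. Define
$$\theta_i=\sum_{j,k}b^i_{jk}(t_j-k),\qquad\kappa=\frac12+\frac1c\sum_{i\in\mathcal I}w_i\theta_i.\tag{2.4}$$
The rotation test is $\kappa>0$. The minimization test is the following.

**(M)** If $A=0$ and $\varphi$ attains its minimum, then $\operatorname{osc}_n\to0$, in every Hilbert space and for every $X_0$.

Condition (M) already implies (H1): take $\varphi=0$ to see that $\mathbf T^n\to0$ modulo constants. It also implies $c>0$. Otherwise (2.2) with $r=-1$ has a scalar solution $cn+\mathrm{const}_j$ that stays negative, and this is an orbit for $\varphi=|\cdot|$ that violates (M).

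Under (M), for each $i\in\mathcal I$ the system
$$P_{ji}=\delta_{ji}\quad(j\in\mathcal I),\qquad P_{ji}=\sum_{l,k}\pi^j_{lk}P_{li}\quad(j\notin\mathcal I)$$
has a unique solution, because a nonzero solution of the homogeneous system would violate (M) for the indicator of $\{0\}$. By uniqueness, $\sum_iP_{ji}=1$. The next condition is needed only for weak convergence and the exact exponent.

**(H3)** The numbers $\beta_j=\sum_{i,k}w_ib^i_{jk}$ and $\beta'_i=\sum_j\beta_jP_{ji}$ are nonnegative.

We assume (H1) and (H2) for the rest of this section.

**Lemma 2.1.** *Let $H=\mathbb C$, $\varphi=0$ and $\gamma Ax=\zeta x$. For small complex $\zeta$, (2.1) has a solution $x^j_n=Y_j(\zeta)e^{n\chi(\zeta)}$ with $Y_j,\chi$ analytic, $Y_j(0)=1$ and*
$$\chi(\zeta)=-c\zeta+c^2\kappa\zeta^2+O(\zeta^3),\qquad\operatorname{Re}\chi(\mathrm i\lambda)=-c^2\kappa\lambda^2+O(\lambda^4)\quad(\lambda\in\mathbb R).$$

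*Proof.* The simple eigenvalue $1$ and its eigenvector perturb analytically, with real Taylor coefficients. Normalize the solution by $z_n=e^{n\chi}$. Its derivative at $\zeta=0$ is $\chi'(0)n+Y_j'(0)$. This solves (2.2) with $r=1$, so it equals $-c(n+t_j)$. Now (2.3) at $n=0$ gives
$$1-e^{-\chi}=-\zeta\sum w_i(1-c\theta_i\zeta)+O(\zeta^3),$$
and both expansions follow. □

The next lemma is a Lipschitz form of the transportation formula of [3].

**Lemma 2.2.** *Let $A$ be monotone and $\lambda$-Lipschitz on $H$, and let $y_t=(1-t)y_0+ty_1$ with $0\le t\le1$. Then*
$$\|Ay_t-(1-t)Ay_0-tAy_1\|^2\le\lambda\langle Ay_1-Ay_0,y_1-y_0\rangle.$$

*Proof.* Call the vector on the left $e$, and put $y=y_t-e/(2\lambda)$. Add the monotonicity inequalities for $(y,y_0)$ and $(y,y_1)$ with weights $1-t$ and $t$. This gives
$$t(1-t)\langle Ay_1-Ay_0,y_1-y_0\rangle\ge\frac{\langle e+Ay-Ay_t,e\rangle}{2\lambda}\ge\frac{\|e\|^2}{4\lambda}.\qquad\square$$

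In the remaining lemmas we replace $h_i$ by $h_i/c$ and $(A,\varphi)$ by $(c\gamma A,c\gamma\varphi)$. Thus $c=\gamma=1$, while $t_j,\theta_i,\kappa$ are unchanged and $A$ has Lipschitz constant $\lambda=c\gamma L$, which we take to be at most $1$. The letter $M$ denotes constants that depend only on the scheme and on any tolerance fixed in the statement.

Given $x^*\in\Omega$, we may also translate $x^*$ to $0$ and transfer the constant $Ax^*$ from $A$ to $\partial\varphi$. This preserves (2.1) and yields
$$A0=0,\qquad\varphi\ge\varphi(0)=0.\tag{2.5}$$

**Lemma 2.3.** *Assume (M) and let $\delta>0$. There are $\lambda_1,M>0$ with the following property. If $\varphi\ge\varphi(0)=0$ and step $n$ of (2.1) uses a $\lambda_1$-Lipschitz mapping $A_n$ with $\|A_n0\|\le R_0$, then*
$$\|X_{n+k}\|\le M(1+\delta)^k(\|X_n\|+R_0)\qquad(n,k\ge0).$$

*Proof.* Let $\Gamma_K$ be the supremum of $\|X_K\|/\|X_0\|$ over all $H$, all such $\varphi$ and all $X_0\ne0$, with $A=0$. Suppose that $\Gamma_K\ge(1+\delta)^K$ for every $K$. Using the scaling $\varphi\mapsto t^2\varphi(\cdot/t)$, choose examples with $\|X_0\|=1/K$ and $\|X_K\|\ge(1+\delta)^K/(2K)$. Their Hilbert direct sum has an exponentially growing orbit, contrary to (M).

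Hence $\Gamma_K<(1+\delta)^K$ for some $K$. Since $J_t$ is nonexpansive and fixes $0$, comparison with the orbit for $A=0$ gives
$$\|X_{n+K}\|\le(\Gamma_K+M\lambda_1)\|X_n\|+MR_0.$$
Take $\lambda_1$ small and iterate. □

We measure the deviation of a solution of (2.2) from uniform straight motion by
$$\varepsilon^j_n=x^j_n-z_n-t_jv_n,\qquad u_n=(\Delta v_n,\varepsilon^1_n,\dots,\varepsilon^d_n).$$
For fixed $k$, each of the vectors
$$x^j_{n+k}-z_n-(k+t_j)v_n,\qquad z_{n+k}-z_n-kv_n,\qquad\rho^i_n:=r^i_n+v_n\tag{2.6}$$
is a fixed finite linear combination of shifts of components of $u$. For the first two this follows by telescoping. For the third, insert the first into (2.2) and use the definition of $t_j$. Fix an integer $\ell\ge m+2+\max_j|t_j|$, and put $U_n^2=\sum_{|k|\le\ell}\|u_{n+k}\|^2$.

The following lemma is the main step of the paper.

**Lemma 2.4.** *Assume (M) and $\kappa>0$. There is an integer $N\ge\ell+3$, depending only on the scheme, with the following property. Let (2.2) hold with $r^i_n=\nu^i_n+g^i_n$ and $\nu^i_n\in\partial\varphi(x^i_n)$, where $g^i_n\in H$ are arbitrary. For any $a_n\in H$ put*
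$$e_n=\big(\Delta^2a_n,\ (g^i_n-a_n-\theta_i\Delta a_n)_{i\in\mathcal I}\big),\qquad B_n=\|v_n\|^2+\|u_n\|^2+\|\Delta a_n\|^2+\|e_n\|^2.$$
*Let $\omega_n>0$ and $\omega'_n=\omega_{n+1}-\omega_n$ satisfy $|\omega'_n|\le\omega_n/N$ and $\sum\omega_nB_n<\infty$. With unmarked sums taken over $n\ge N$, put $\Sigma=\sum\omega_n\langle a_{n+\ell}-a_{n-\ell},z_{n+\ell}-z_{n-\ell}\rangle$. Then*
$$\begin{aligned}\sum\omega_n\|u_n\|^2+\sum|\omega'_n|\|v_n\|^2+|\Sigma|\le N\Big[&\sum(\omega'_n)_+\|v_n\|^2+\Sigma_-+\sum\omega_n\|e_n\|^2\\&+\sum|\omega'_n|\|\Delta a_n\|^2+\sum_{n=2}^{2N}\omega_nB_n\Big].\end{aligned}\tag{2.7}$$

*Proof.* Suppose not. For each $N$ choose a counterexample, and scale $\omega$ so that the left side of (2.7) equals $1$. Every term in the bracket then tends to $0$ as $N\to\infty$. The symbol $o(1)$ refers to this limit, and we pass to subsequences freely. The argument has five steps.

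**Step 1.** We construct a limit Hilbert space.

In this proof a symbol with a fixed index $k\in\mathbb Z$, such as $v_k$, denotes the shifted sequence $(v_{n+k})_n$, and $\mathbb EY=\sum_{n\ge N}\omega_nY_n$. Let $\mathcal U$ and $\mathcal E$ be the spaces of formal finite linear combinations of shifts of components of $u$ and $e$, respectively. The vectors (2.6) belong to $\mathcal U$, and
$$g^i_k-a_0-(k+\theta_i)\Delta a_0\in\mathcal E.$$
Since $\omega_{n+k}/\omega_n\to1$ uniformly in $n$, the number $\mathbb E\|y\|^2$ is bounded for $y\in\mathcal U$ and tends to $0$ for $y\in\mathcal E$. We shall use two rules.

(a) If $y\in\mathcal E$ and $y'\in\mathcal U$, then $\mathbb E\langle y,y'\rangle=o(1)$.

(b) If $y\in\mathcal U+\mathcal E+\mathbb R\Delta a_0$ and $y'\in\mathcal U+\mathbb Rv_0$, then a common fixed shift of $y$ and $y'$ changes $\mathbb E\langle y,y'\rangle$ by $o(1)$.

Rule (a) is the Cauchy–Schwarz inequality. For (b), both spaces are shift invariant, so it suffices to shift once. Summation by parts bounds the change by a vanishing boundary term plus
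$$\Big(\sum|\omega'_n|\|y_n\|^2\Big)^{1/2}\Big(\sum|\omega'_n|\|y'_n\|^2\Big)^{1/2}.$$
The first factor tends to $0$ and the second is bounded.

By a diagonal argument, $(y\,|\,y')=\lim\mathbb E\langle y,y'\rangle$ exists for all $y,y'\in\mathcal U$. Factoring out null vectors and completing gives a Hilbert space $\mathcal H$ with norm $|\cdot|$. By (b), the shift induces a unitary operator $\mathsf U$ on $\mathcal H$.

Put $\delta_k=v_k-v_0\in\mathcal H$. By the mean ergodic theorem, $\delta_k/k$ converges to the projection $\bar\delta$ of $\delta_1$ onto the invariant vectors. Let $\sigma=\lim\sum|\omega'_n|\|v_n\|^2\ge0$. The contribution of $(\omega'_n)_+$ vanishes, so summation by parts and (b) give
$$\mathbb E(\|v_k\|^2-\|v_{k-1}\|^2)\to\sigma\qquad(k\in\mathbb Z).\tag{2.8}$$

Finally put $s=\mathbb E\langle\Delta a_0,v_0\rangle$ and $\tau=\mathbb E\langle\Delta a_0,\Delta v_0\rangle$. These depend on $N$ and are not yet known to be bounded. By (a) and (b), for $y\in\mathcal U$ the number $\mathbb E\langle\Delta a_k,y\rangle$ changes by $o(1)$ when $k$ is changed or $y$ is shifted. Hence
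$$\mathbb E\langle\Delta a_k,v_l\rangle=s+(l-k)\tau+o(1).$$
In particular $\Sigma=4\ell^2s+o(1)$, so we may assume that $s$ has a limit, which is nonnegative. For $y\in\mathcal E$ we have $\mathbb E\langle\Delta y,v_l\rangle=-\mathbb E\langle y,\Delta v_{l+1}\rangle+o(1)=o(1)$. Expanding $\Delta g^i$, and using $\Delta x^j=v+t_j\Delta v+\Delta\varepsilon^j$, we obtain
$$\mathbb E\langle\Delta g^i_k,\Delta x^j_l\rangle=s+(l+t_j-k-\theta_i)\tau+o(1).\tag{2.9}$$
The same holds with $v_l$ and $0$ in place of $\Delta x^j_l$ and $t_j$.

**Step 2.** We show that $\sigma=0$, $\bar\delta=0$, $s\to0$ and $\tau\to0$.

Fix $i\in\mathcal I$ and drop this index. Summing subgradient inequalities gives
$$\sum_{k=1}^K\langle\nu_k-\nu_0,\Delta x_k\rangle\ge0,\qquad\sum_{l=1}^K\langle\nu_K-\nu_{l-1},\Delta x_l\rangle\ge0.\tag{2.10}$$
The terms of the second sum are shifts of $\langle\nu_k-\nu_0,\Delta x_1\rangle$, $1\le k\le K$.

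Recall that $r=-v+\rho$. By (b), $\mathbb E\langle\rho_k-\rho_0,v_k\rangle\to-(\rho_0|\delta_k)$ and $\mathbb E\langle\rho_k-\rho_0,v_0\rangle\to-(\rho_k|\delta_k)$. Together with (2.8) this yields, uniformly in $k\ge1$,
$$\begin{aligned}\lim\mathbb E\langle r_k-r_0,\Delta x_k\rangle&=-\tfrac12k\sigma-\tfrac12|\delta_k|^2+O(1+|\delta_k|),\\ \lim\mathbb E\langle r_k-r_0,\Delta x_1\rangle&=-\tfrac12k\sigma+\tfrac12|\delta_k|^2+O(1+|\delta_k|).\end{aligned}$$
Insert $\nu=r-g$ and (2.9) into (2.10). For both signs and every fixed $K$,
$$\sum_{k=1}^K\Big[\pm\tfrac12\big(|\delta_k|^2+k(k-1)\tau\big)+k\big(\tfrac12\sigma+s+(t_i-\theta_i)\tau\big)\Big]\le M\sum_{k=1}^K(1+|\delta_k|)+o(1).\tag{2.11}$$
One large $K$ shows that $\tau$ is bounded. From now on $s$ and $\tau$ denote the limits. Dividing by $K^3$ and letting $K\to\infty$ gives $\tau=-|\bar\delta|^2$.

Next, sum the identity
$$2\langle v_K-v_0,v_l\rangle=\|v_K\|^2-\|v_0\|^2+\|v_l-v_0\|^2-\|v_K-v_l\|^2$$
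over $1\le l\le K$. It follows that $2\,\mathbb E\langle v_K-v_0,z_K-z_0\rangle\to K^2\sigma+|\delta_K|^2$. We also have $x^i_K-x^i_0=z_K-z_0+t_i\delta_K+\varepsilon^i_K-\varepsilon^i_0$. Therefore (H2), (2.3) and (2.9) give
$$\begin{aligned}0&\le\lim\sum_iw_i\,\mathbb E\langle\nu^i_K-\nu^i_0,x^i_K-x^i_0\rangle\\&=-\tfrac12K^2\sigma-\Big(\tfrac12+\sum_iw_it_i\Big)|\delta_K|^2-K^2\Big(s+\tau\sum_iw_i(t_i-\theta_i)\Big)+O(K).\end{aligned}$$
Divide by $K^2$ and use $\tau=-|\bar\delta|^2$. In the limit,
$$\tfrac12\sigma+s+\kappa|\bar\delta|^2\le0.$$
All three terms are nonnegative and $\kappa>0$, which proves the claim.

**Step 3.** We construct a solution of (2.2) in $\mathcal H$.

Now (2.11) gives $\sum_{k\le K}|\delta_k|^2\le MK$. Thus $y_K=-K^{-1}\sum_{k=1}^K\delta_k$ is bounded, and
$$\mathsf Uy_K-y_K=\delta_1-K^{-1}\mathsf U\delta_K\to\delta_1.$$
Let $\tilde v_0$ be a weak cluster point of $(y_K)$, and put $\tilde v_k=\mathsf U^k\tilde v_0$. Then $\tilde v_k-\tilde v_l=v_k-v_l$ in $\mathcal H$. Since $\bar\delta=0$, the vector $\tilde v_0$ is orthogonal to the invariant vectors. Define $\tilde z_k$ by $\tilde z_0=0$ and $\Delta\tilde z_k=\tilde v_k$, and set
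$$\tilde x^j_k=\tilde z_k+t_j\tilde v_k+\varepsilon^j_k,\qquad\tilde\nu^i_k=-\tilde v_k+\rho^i_k.$$
The expressions (2.6) are the same elements of $\mathcal H$ with and without tildes. Hence $\tilde x$ solves (2.2) with $r=\tilde\nu$, and $\tilde z_k=p\tilde X_k$. The norms $|\tilde\nu^i_k|$ do not depend on $k$, and the mean ergodic theorem gives
$$|\tilde x^j_k|=o(|k|)\qquad(|k|\to\infty).\tag{2.12}$$

**Step 4.** We show that the pairs $(\tilde x^i_k,\tilde\nu^i_k)$, $i\in\mathcal I$, are cyclically monotone.

Consider $y=\nu^i_k-\nu^{i'}_{k'}$ and $y'=x^j_l-x^{j'}_{l'}$, with all upper indices in $\mathcal I$. Let $\tilde y,\tilde y'$ be the same differences with tildes. Put $\Theta=k+\theta_i-k'-\theta_{i'}$ and $t=l+t_j-l'-t_{j'}$. Then $\tilde y$ is represented by $r^i_k-r^{i'}_{k'}\in\mathcal U$, and
$$y-\tilde y+\Theta\Delta a_0\in\mathcal E,\qquad y'=tv_0+y'',\qquad\tilde y'=t\tilde v_0+y''.$$
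Here $y''$ is $\varepsilon^j_l-\varepsilon^{j'}_{l'}$ plus a combination of shifts of $\Delta v$.

The additive expression $\Phi(y)=\mathbb E\langle y,v_0\rangle-(\tilde y|\tilde v_0)$ tends to $0$ for $y=\Delta\nu^i_k=\Delta\rho^i_k-\Delta v_k-\Delta g^i_k$. Indeed, the $g$ term vanishes by (2.9) and Step 2. For the $\rho$ term, (b) gives
$$\mathbb E\langle\Delta\rho^i_k,v_0\rangle\to-(\rho^i_k|\delta_1)=(\Delta\rho^i_k|\tilde v_0).$$
For the $v$ term, use
$$2\langle\Delta v_k,v_0\rangle=\Delta\|v_k\|^2+\langle\Delta v_k,2v_0-v_k-v_{k-1}\rangle,$$
the same identity with tildes, and $\sigma=0$.

Fix $o\in\mathcal I$, and put $\eta_i=\Phi(\nu^i_0-\nu^o_0)$ and $\xi_j=\mathbb E\langle\Delta a_0,\varepsilon^j_0\rangle$. We conclude that
$$\mathbb E\langle y,y'\rangle=(\tilde y|\tilde y')+t(\eta_i-\eta_{i'})-\Theta(\xi_j-\xi_{j'})+o(1).\tag{2.13}$$

To remove the two extra terms, fix $i,j\in\mathcal I$ and write $\eta=\eta_i-\eta_j$, $\xi=\xi_i-\xi_j$. Cycles of lengths two and three in the graph of $\partial\varphi$ give, for $K\in\mathbb Z$,
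$$\langle\nu^i_K-\nu^j_0,x^i_K-x^j_0\rangle\ge0,\qquad\langle\nu^i_K-\nu^j_0,x^i_K-x^i_0\rangle+\langle\nu^i_0-\nu^j_0,x^i_0-x^j_0\rangle\ge0.$$
By (2.12) and (2.13), both $K(\eta-\xi)$ and $K\eta$ are at least $-M(|\eta|+|\xi|)-\epsilon_K-o(1)$. Here $\epsilon_K$ is independent of $N$ and $\epsilon_K/|K|\to0$. Using both signs of $K$, then letting $N\to\infty$ and $|K|\to\infty$, we get $\eta,\xi\to0$.

Thus $\mathbb E\langle y,y'\rangle\to(\tilde y|\tilde y')$. After one of its subgradients is subtracted from all of them, every cyclic sum is a finite sum of such products. So cyclic monotonicity passes to the limit.

**Step 5.** We apply (M).

On $\mathcal I\times\mathbb Z$, give the edge $(i,k)\to(j,l)$ the cost $(\tilde\nu^i_k\,|\,\tilde x^i_k-\tilde x^j_l)$. Costs are shift invariant, and closed paths have nonnegative cost by Step 4. A path from $(o,0)$ to any $(o,K)$ also has nonnegative cost. To see this, concatenate $n$ shifted copies of it and close the path with one edge, whose cost is $o(n)$ by (2.12).

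Let $f_i$ be the infimum of the costs of paths from $(i,0)$ to $\{o\}\times\mathbb Z$. Prefixing the edge $(o,0)\to(i,0)$ shows that $f_i$ is finite. By definition,
$$f_i+(\tilde\nu^i_k|\tilde x^j_l-\tilde x^i_k)\le f_j.$$
Hence the lower semicontinuous convex function
$$\psi(y)=\max\Big\{\min_jf_j,\ \sup_{i,k}\big[f_i+(\tilde\nu^i_k|y-\tilde x^i_k)\big]\Big\}$$
satisfies $\psi(\tilde x^i_k)=f_i$ and $\tilde\nu^i_k\in\partial\psi(\tilde x^i_k)$. In particular, it is proper and attains its minimum.

By Step 3, $\tilde x$ is an orbit of (2.1) for $A=0$ and $\psi$. The distances $|\tilde x^i_k-\tilde x^j_{k-1}|$ do not depend on $k$, so they vanish by (M). Thus all $\tilde x^j_k$ and $\tilde z_k$ coincide, and every component of $u$ is zero in $\mathcal H$. Together with Step 2, this shows that the left side of (2.7) tends to $0$. But it equals $1$. □

**Lemma 2.5.** *Assume (M), $\kappa>0$ and (2.5), and let $\lambda$ be sufficiently small. Let (2.2) hold with*
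$$r^i_n=\nu^i_n+\sum_{j,k}b^i_{jk}Ax^j_{n-k}+q^i_n,\qquad\nu^i_n\in\partial\varphi(x^i_n),$$
*where $q^i_n\in H$ are arbitrary and $b$ satisfies (H3). Here $b^i_{j0}$ need not vanish for $j\ge i$. Put $Q_n=U_n+\sum_i(\|q^i_n\|+\|q^i_{n-1}\|)$ and $\Lambda_n=\|v_n\|+Q_n$. Then there are numbers $W_n=\frac12\|z_n\|^2+O(\Lambda_n(\|z_n\|+\Lambda_n))$ such that*
$$\Delta W_n+\frac\kappa2\|v_n\|^2\le MQ_n^2-\sum_iw_i\langle q^i_n,z_n\rangle\qquad(n\ge\ell+3).\tag{2.14}$$

*Proof.* Call a sequence *admissible* if it is $O(\Lambda_n(\|z_n\|+\Lambda_n))$. Write $\approx$ for equality up to $\Delta$ of an admissible sequence and an error $O(\Lambda_n(Q_n+\lambda\Lambda_n))$. Put $a_n=Az_n$. By (2.6),
$$\nu^i_{n-k}=-(a_n+v_n)+O(Q_n+\lambda\Lambda_n)\qquad(k=0,1).\tag{2.15}$$
Fix $o\in\mathcal I$. The nonnegative numbers $\varphi(x^o_n)$ and $\langle Ax^o_n,x^o_n\rangle$ have sum at most $\langle\nu^o_n+Ax^o_n,x^o_n\rangle$, so both are admissible. By Lipschitz continuity, so is $\langle Ax^j_{n-k},x^j_{n-k}\rangle$ for $0\le k\le m$.

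We claim that every combination $y_n=\sum_{j,\,0\le k\le m} c_{jk}x^j_{n-k}$ with coefficient sum zero satisfies
$$\langle a_n+v_n,y_n\rangle\approx-\sum_{i\in\mathcal I}\Big(\sum_{j,k}c_{jk}P_{ji}\Big)\varphi(x^i_n).\tag{2.16}$$
The lines of (2.2) outside $\mathcal I$ show that $x^j_{n-k}-\sum_iP_{ji}x^i_n$ is $\Delta$ of a linear combination of the entries of $X_n$. So it suffices to consider $y_n=x^i_n-x^o_n$ with $i\in\mathcal I$, $y_n=\Delta x^o_n$, and $y_n=\Delta y'_n$, where $y'_n$ has coefficient sum zero. The first two cases follow from (2.15) and the subgradient inequalities at both endpoints. In the third, $\Delta y'_n=O(U_n)$ and
$$\langle a_n,\Delta y'_n\rangle=\Delta\langle a_n,y'_n\rangle-\langle\Delta a_n,y'_{n-1}\rangle\approx0.$$
This proves (2.16).

By (2.6) and (2.15),
$$\begin{aligned}\langle\nu^i_n,z_n\rangle&\approx\langle\nu^i_n,x^i_n\rangle+\langle a_n+v_n,x^i_n-z_n\rangle,\\ \langle Ax^j_{n-k},z_n\rangle&\approx\langle Ax^j_n,x^j_n\rangle+\langle a_n+v_n,z_n-x^j_{n-k}\rangle+(t_j-k)\|v_n\|^2.\end{aligned}$$
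Add these with weights $w_i$ and $w_ib^i_{jk}$. Use (2.3), (2.16) and $2\langle v_n,z_n\rangle=\Delta\|z_n\|^2+\|v_n\|^2$ to get
$$\begin{aligned}-\tfrac12\Delta\|z_n\|^2-\sum_iw_i\langle q^i_n,z_n\rangle\approx{}&\kappa\|v_n\|^2+\sum_iw_i\big(\langle\nu^i_n,x^i_n\rangle-\varphi(x^i_n)\big)\\&+\sum_j\beta_j\langle Ax^j_n,x^j_n\rangle+\sum_i\beta'_i\varphi(x^i_n).\end{aligned}$$
The three sums on the right are nonnegative. For small $\lambda$ the error is at most $\frac\kappa2\|v_n\|^2+MQ_n^2$, and (2.14) follows. □

**Lemma 2.6** ([22, Lemma 2.5]). *Let $y_n\ge0$ and $y_n\le(1-\delta_n)y_{n-1}+\delta_ns_n+\epsilon_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$, $\limsup s_n\le0$, $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$. Then $y_n\to0$.*

## 3. Weak and strong convergence theorems

By a *$\lambda_0$-orbit* we mean an orbit of (2.1), from any $X_0$, for any problem (1.1) in any real Hilbert space, with $\Omega\ne\emptyset$ and $\gamma L\le\lambda_0$.

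**Theorem 3.1.** *Let the scheme (2.1) satisfy (H1) and (H2). The following statements are equivalent.*

(i) *There are $q>1/4$ and $\lambda_0>0$ such that every $\lambda_0$-orbit satisfies $\sup_nn^q\operatorname{osc}_n<\infty$.*

(ii) *Condition (M) holds and $\kappa>0$.*

(iii) *There are $\lambda_0,M>0$ such that every $\lambda_0$-orbit satisfies*
$$\operatorname{osc}_n+\gamma\operatorname{res}(x^i_n)\le M\|X_0-x^*\mathbf 1\|\,n^{-1/2+M\gamma L}\qquad(n\ge1,\ i\in\mathcal I,\ x^*\in\Omega).\tag{3.1}$$

*If (ii) and (H3) hold, then for sufficiently small $\lambda_0$ the exponent in (3.1) can be replaced by $-1/2$, and all the sequences $(x^j_n)_n$ converge weakly to one point of $\Omega$. No bound of this form holds with an exponent below $-1/2$.*

*Proof.* The implication (iii)$\Rightarrow$(i) follows by decreasing $\lambda_0$.

(i)$\Rightarrow$(ii). Taking $A=0$ gives (M). For small $\lambda>0$, the orbit of Lemma 2.1 with $\zeta=\mathrm i\lambda$ has $\|X_0\|=O(1)$ and
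$$\operatorname{osc}_n\ge\tfrac12c\lambda\exp\big(n(-c^2\kappa\lambda^2+O(\lambda^4))\big).$$
If $\kappa<0$, this is unbounded. If $\kappa=0$, take the direct sum of these orbits for $\lambda=2^{-k}$, $k\ge k_0$, multiplied by $1/k$. At $n=16^k$ its oscillation is at least a positive multiple of $n^{-1/4}/\log n$. Both cases contradict (i). When $\kappa>0$, the choice $\lambda=n^{-1/2}$ proves the last assertion of the theorem.

(ii)$\Rightarrow$(iii). Normalize as in Section 2, assume (2.5), and put $R=\|X_0\|$. Let $N$ be given by Lemma 2.4. Apply Lemma 2.3 with $(1+\delta)^2(1-1/N)<1$. It bounds any fixed number of initial iterates by $MR$, which gives (3.1) for those indices. We proceed in three steps.

**Step 1.** We show that $A$ is nearly affine along the orbit.

Put $a_n=Az_n$, $g^i_n=\sum_{j,k} b^i_{jk}Ax^j_{n-k}$, and
$$D_n=U_n^2+\langle Az_{n+\ell}-Az_{n-\ell},z_{n+\ell}-z_{n-\ell}\rangle,\qquad V_n^2=\|v_n\|^2+D_n.$$
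Let $\hat a_n(t)$ be the affine function of $t$ with values $Az_{n\pm\ell}$ at $\pm\ell$. By (2.6) and Lemma 2.2,
$$Ay=\hat a_n(t)+O(\sqrt{\lambda D_n})\quad\text{whenever }y=z_n+tv_n+O(U_n),\ |t|\le\ell.\tag{3.2}$$
Hence $\|e_n\|^2\le M\lambda D_n$. With $\mu_i=t_i-\theta_i$ we also get
$$g^i_n=(1-\mu_i)Ax^i_n+\mu_iAx^i_{n-1}+O(\sqrt{\lambda D_n}).\tag{3.3}$$
The coefficients on the right of (3.3) have the same $\theta_i$ and $\kappa$ as the original ones. They always satisfy (H3), since for them $\beta_i=\beta'_i=w_i$ on $\mathcal I$ and $\beta_j=0$ elsewhere. Finally, (2.6) gives
$$\operatorname{osc}_n+\|\nu^i_n+Ax^i_n\|\le MV_n.\tag{3.4}$$

**Step 2.** We estimate the last velocity.

Fix $K\ge N$. We use weights with $\omega_{n+1}=(1-1/N)\omega_n$ for $n\ge K$, so all sums in (2.7) are finite by Lemma 2.3. We have $\Sigma\ge0$, $\|e_n\|^2\le M\lambda D_n$ and $\|\Delta a_n\|\le\lambda\|v_n\|$. For small $\lambda$ the corresponding terms in (2.7) are absorbed by the left side, and
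$$\sum_{n\ge N}\omega_nD_n+\sum_{n\ge N}|\omega'_n|\|v_n\|^2\le M\sum_{n\ge N}(\omega'_n)_+\|v_n\|^2+M\omega_1R^2.\tag{3.5}$$
For $n\le K$, take first $\omega_n=1$ and then $\omega_n=n+N$. We obtain
$$V_K^2+\sum_{n=N}^KD_n\le MR^2,\qquad KV_K^2+\sum_{n=N}^KnD_n\le MR^2+M\sum_{n=N}^K\|v_n\|^2.\tag{3.6}$$

**Step 3.** We estimate the sum of the squared velocities.

Put $y_K=\|z_K\|^2+\sum_{n=N}^K\|v_n\|^2$. Apply Lemma 2.5 to the representation (3.3), sum over $N<n\le K$, and use the first bound in (3.6). For every $\epsilon>0$,
$$y_K\le MR^2+M\sum_{n=N}^K\sqrt{\lambda D_n}\,\|z_n\|\le MR^2+\epsilon\sum_{n=N}^KnD_n+\frac{M\lambda}\epsilon\sum_{n=N}^K\frac{y_n}n.$$
For a small fixed $\epsilon$, the second bound in (3.6) absorbs the middle term. The discrete Gronwall inequality then gives $y_K\le MR^2K^{M\lambda}$. Now (3.6) and (3.4) prove (3.1).

If (H3) holds, apply Lemma 2.5 to the original coefficients with $q^i_n=0$. Then $y_K\le MR^2$, and so $V_K\le MR/\sqrt K$. Moreover, $W_n$ is bounded and $\sum(\Delta W_n)_+<\infty$. Thus $W_n$ converges, and hence so does $\|z_n-x^*\|$, for every $x^*\in\Omega$. Since $A+\partial\varphi$ is maximal monotone, (3.4) shows that all weak cluster points lie in $\Omega$. Opial's lemma and $x^j_n-z_n\to0$ complete the proof. □

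For strong convergence we add the viscosity term to the operator, as in [6]. Condition (H3) is not needed.

**Theorem 3.2.** *Assume (H1), (H2), (M) and $\kappa>0$. There are $\lambda_0,M>0$, depending only on the scheme, with the following property. Let $\Omega\ne\emptyset$ and $\gamma L\le\lambda_0$. Let $G:H\to H$ be $1$-strongly monotone and $L_G$-Lipschitz, and let $a\ge ML_G^2$. Replace $\gamma A$ by $\gamma A+(a/n)G$ in step $n$ of (2.1). Then every $(x^j_n)_n$ converges strongly to the unique $x^*\in\Omega$ satisfying*
$$\langle Gx^*,y-x^*\rangle\ge0,\qquad\forall\,y\in\Omega.$$
*Moreover, with $M'$ depending only on the scheme, $a$ and $L_G$,*
$$\gamma\operatorname{res}(x^i_n)\le\frac{M'R_0}n\quad(i\in\mathcal I),\qquad R_0=\|X_0-x^*\mathbf 1\|+\|Gx^*\|.$$

*Proof.* Normalize as before, with $x^*=0$. Discard the first $n_0$ steps, where $n_0$ is large in terms of the scheme, $a$ and $L_G$. Their iterates and residuals are bounded by $M'R_0$. After reindexing, put $\bar n=n+n_0$, $\alpha_n=a/\bar n$ and $A_n=A+\alpha_nG$. All $A_n$ then have a small common Lipschitz constant $\lambda$.

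**Step 1.** We prove boundedness and the rate.

Put $a_n=A_nz_n$, and define $g^i_n,D_n,V_n$ as above, using $A_n$. Then (3.2)–(3.4) hold for $A_n$, and strong monotonicity gives $\alpha_nV_n^2\le MD_n$. For $|k|\le\ell$,
$$\|a_{n+k}-A_nz_{n+k}\|\le Mf_n,\qquad f_n=\frac{\alpha_n}{\bar n}L_G(R_0+\|z_n\|+V_n).$$
Consequently $\|e_n\|^2\le M\lambda D_n+Mf_n^2$ and $\|\Delta a_n\|\le\lambda\|v_n\|+Mf_n$. The inner product in the $n$th term of $\Sigma$ differs from $D_n-U_n^2\ge0$ by $O(f_nV_n)$. Thus (3.5) holds with its last term replaced by
$$M\sum_{n\ge N}\omega_n(f_nV_n+f_n^2)+M'R_0^2.$$

Take $\omega_n=\bar n^3$ for $n\le K$, with the same geometric tail as before. Then $(\omega'_n)_+\le7\omega_n\alpha_n/a$, so this term is absorbed for large $a$. For fixed $\epsilon>0$ and large $n_0$,
$$f_nV_n+f_n^2\le\epsilon\alpha_nV_n^2+M_\epsilon\alpha_n\bar n^{-2}L_G^2(R_0+\|z_n\|)^2,$$
and the first term is absorbed as well when $\epsilon$ is small. Put $Z_K=R_0+\max_{n\le K}\|X_n\|$. Estimating the tail $n>K$ by Lemma 2.3, we arrive at
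$$\bar K^3V_K^2+\sum_{n=N}^K\bar n^3D_n\le MaL_G^2\bar KZ_K^2+M'R_0^2.\tag{3.7}$$

Strong monotonicity and (3.4) give $\|x^i_K\|\le\|G0\|+MV_K/\alpha_K$ for $i\in\mathcal I$. By (3.7),
$$\|X_K\|\le M'R_0+ML_Ga^{-1/2}Z_K.$$
If $a/L_G^2$ is large enough, it follows that $Z_K\le M'R_0$. Then (3.7) gives $V_K\le M'R_0/K$. The residual of the original problem is at most $MV_K+\alpha_K\|Gx^i_K\|$, which proves the rate.

**Step 2.** We prove strong convergence.

Constants may now depend on the orbit. By (3.7), $\sum_{n\le K}n^3D_n=O(K)$. The Cauchy–Schwarz inequality on dyadic blocks gives $\sum\sqrt{D_n}<\infty$. By (3.3) for $A_n$, Lemma 2.5 applies to $A$ with
$$q^i_n=\alpha_nGz_n+O(\sqrt{D_n}+n^{-2}).$$
Hence $W_n=\frac12\|z_n\|^2+O(1/n)$. Since $\langle Gz_n,z_n\rangle\ge\|z_n\|^2+\langle G0,z_n\rangle$, inequality (2.14) yields
$$(1+2\alpha_n)W_n\le W_{n-1}-\alpha_n\langle G0,z_n\rangle+\epsilon_n,\qquad\sum|\epsilon_n|<\infty.$$
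The residuals tend to zero, so every weak cluster point of $(z_n)$ lies in $\Omega$. Therefore $\liminf\langle G0,z_n\rangle\ge0$. Lemma 2.6, applied to $(W_n)_+$, gives $z_n\to0$. Finally, $x^j_n-z_n\to0$. □

We now give some consequences. The first removes the minimization test when the points are combined convexly.

**Corollary 3.3.** *Suppose that all $\pi^i_{jk}\ge0$, that (H1) holds and that $c>0$. Then (H2) and (M) hold, so statements (i) and (iii) of Theorem 3.1 are equivalent to $\kappa>0$. If all $\beta_j\ge0$, in particular if all $b^i_{jk}\ge0$, then (H3) holds too.*

*Proof.* The matrices $\mathbf T,\mathbf E$ are nonnegative and $\mathbf T^n\to\mathbf 1p$, so $p\ge0$ and $w\ge0$. Let $A=0$, $\gamma=1$ and $\varphi\ge\varphi(0)$. Firm nonexpansiveness gives
$$\|x^i_n\|^2\le\sum_{j,k}\pi^i_{jk}\|x^j_{n-k}\|^2-h_i^2\|\nu^i_n\|^2.$$
Thus the orbit is bounded. Applying $p$ shows that $\nu^i_n\to0$ whenever $w_i>0$. Fix $o$ with $w_o>0$.

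Say that $i$ depends on $j$ if a chain of positive coefficients $\pi$, possibly empty, leads from line $i$ to line $j$. The number $w_j$ is the limiting response of every line of (2.2) to a single impulse $r^j=-1$. So every line depends on $o$, and $w_j>0$ for every $j\in\mathcal I$ on which $o$ depends. All forcing terms that affect $x^o_n$ therefore tend to zero, and (H1) gives $\Delta x^o_n\to0$.

Also $\|J_hx^o_n-x^o_n\|\le h\|\nu^o_n\|\to0$. Hence the numbers $d_i=\limsup_n\|x^i_n-x^o_n\|$ satisfy $d_i\le\sum_{j,k}\pi^i_{jk}d_j$. Their maximum propagates along chains to $d_o=0$, which proves (M). The same maximum principle gives $P_{ji}\ge0$, and the last assertion follows. □

The projected gradient mapping need not be nonexpansive, and its Picard iterates can diverge. Its $S$-mappings can nevertheless solve (1.1).

**Corollary 3.4.** *Let $T=J_\gamma(I-\gamma A)$. Let $S$ be formed from $I$ and $T$ by a fixed finite sequence of compositions and convex combinations, for example by (1.2) with all $T_l=T$. Let $F(t)$ be the polynomial obtained by replacing $T$ with a scalar $t$, and assume that $F$ is nonconstant.*

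(a) *If $F''(1)>F'(1)^2$, $\Omega\ne\emptyset$ and $\gamma L$ is sufficiently small, then $z_n=S^nz_0$ converges weakly to a point of $\Omega$, and $\|z_n-Tz_n\|\le M\operatorname{dist}(z_0,\Omega)/\sqrt n$.*

(b) *If $F''(1)<F'(1)^2$, then every nonzero orbit for the planar rotation is unbounded, for all sufficiently small $\gamma L>0$.*

*Proof.* This is a scheme with $m=1$ and nonnegative coefficients. Its matrix $\mathbf T$ has rank one, and $c=F'(1)>0$. In Lemma 2.1 we have $e^{\chi(\zeta)}=F(1-\zeta)$, so $2c^2\kappa=F''(1)-F'(1)^2$. This gives (b). For (a), apply Corollary 3.3 and Theorem 3.1, noting that $\|z_n-Tz_n\|\le M\operatorname{osc}_n+\gamma\operatorname{res}(x^i_n)$. □

For instance, the projected Lookahead iteration $z_n=(1-\beta)z_{n-1}+\beta T^kz_{n-1}$ falls under (a) exactly when $0<\beta<1-1/k$. Lookahead was introduced in [25]; see [16] for earlier convergence results on operator problems.

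We next return to the common element problem of [21].

**Corollary 3.5.** *Let $C$ be closed and convex, let $T_1,\dots,T_J:C\to H$ be nonexpansive, and suppose that $\Omega_0=VI(C,A)\cap\bigcap_l\operatorname{Fix}(T_l)\ne\emptyset$. Run any scheme of Theorem 3.2, with the viscosity term of that theorem, for the indicator of $C$ and*
$$\tilde A=A+\sum_{l=1}^J(I-T_lP_C),\qquad\gamma(L+2J)\le\lambda_0.$$
*Then the iterates converge strongly to the unique $x^*\in\Omega_0$ with $\langle Gx^*,y-x^*\rangle\ge0$ for all $y\in\Omega_0$.*

*Proof.* The operator $\tilde A$ is monotone and $(L+2J)$-Lipschitz, and $\Omega_0\subset VI(C,\tilde A)$. Conversely, for $x\in VI(C,\tilde A)$ and $y\in\Omega_0$,
$$0\ge\langle\tilde Ax,x-y\rangle\ge\tfrac12\sum_l\|x-T_lx\|^2.$$
So $x$ is a common fixed point, $\tilde Ax=Ax$, and $x\in\Omega_0$. Now apply Theorem 3.2. □

The generalized mixed equilibrium constraint of [21] is included, since its solutions are the fixed points of a nonexpansive forward–backward mapping. Taking $G$ to be a multiple of $B-\varrho fP_C$ selects the limit sought there.

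**Example 3.6.** The sign condition in (H2) cannot be omitted from Theorem 3.1. With $z=x^4_{n-1}$, consider
$$x^1_n=J_\gamma(z-\gamma Az),\quad x^2_n=\tfrac23z+\tfrac13x^1_n,\quad x^3_n=J_\gamma(z-\gamma Ax^2_n),\quad x^4_n=2x^3_n-x^1_n.$$
For $A=0$ this is the proximal point method, so (M) holds. Here $w_1=-1$, $w_3=2$, $c=1$ and $\kappa=1/6$.

Let $\gamma A$ be multiplication by $\mathrm i\lambda$, and let $C$ be the unit disc. Try
$$x^1_n=(1-\delta\lambda^2)(1-\mathrm i\lambda)z,\qquad x^3_n=z-\mathrm i\lambda x^2_n.$$
For $j=1,3,4$ we get $|x^j_n/z|^2=1+(1-2k_j)\lambda^2+O(\lambda^3)$, where $k_1=\delta$, $k_3=\frac13$ and $k_4=\frac23-\delta$. For small $\lambda$, the intermediate value theorem gives $\delta=\frac16+O(\lambda)$ with $|x^4_n|=|z|$, and then $|x^3_n|<|x^1_n|$. Choose $|z|$ so that $|x^1_n|=1$. Both projections now act as assumed, and the orbit rotates forever with constant nonzero oscillation.

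**Remark 3.1.** Formula (2.4) gives the following values, and (H1)–(H3) and (M) hold in each case.

(i) The methods of [11, 13, 15, 17] have $\kappa=1/2$.

(ii) Scheme (1.3) with $\alpha_n=0$, $S_n=I$, a constant step and constants $\xi\in[0,1]$, $\beta\in[0,1)$ has $\kappa=\xi/(1-\beta)-1/2$.

(iii) The golden ratio algorithm with parameter $\phi>1$ has $\kappa=\phi/(\phi-1)-3/2$. This recovers the threshold $\phi=3$ of [19].

(iv) For $0\le\beta<1$, the inertial scheme
$$x_n=J_\gamma\big(x_{n-1}+\beta\Delta x_{n-1}-\gamma A(x_{n-1}+\theta\Delta x_{n-1})\big)$$
has $\kappa=\theta-\frac{1+\beta}{2(1-\beta)}$. Here (M) follows, as in [1], by summing $\gamma\Delta\varphi(x_n)\le\langle\beta\Delta x_{n-1}-\Delta x_n,\Delta x_n\rangle$.

**Remark 3.2.** In contrast to Theorem 1.1, Corollary 3.5 uses a constant step and assumes nothing about the orbit. Our results have the following limits.

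(i) The operator $A$ must be monotone and Lipschitz on all of $H$, and the coefficients of the scheme must be constant.

(ii) The constants $\lambda_0$ and $M$ come from arguments by contradiction and are not explicit.

(iii) For $\kappa=0$ we exclude exponents above $1/4$, but do not decide whether slower convergence occurs. Without (H3) or a viscosity term, we do not claim that the iterates are bounded.

(iv) Schemes with a forward correction outside the proximal mapping, or with projections onto auxiliary half-spaces, are not of the form (2.1).
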